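\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,parskip,amsmath,amssymb,amsthm,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}

\title{The Exact Sample Complexity of Inverse Reinforcement Learning\\ in Random Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) asks for a reward on the states of a Markov Decision Process under which a given policy is optimal. This paper analyzes the problem when the number of states $n$ is large, there are $k$ actions, and the transition probabilities are uniformly random. The main result is a sharp threshold at $c\,n^2\log n$ sampled transitions, with $c$ determined exactly for both uniform and adaptive sampling. Above the threshold, convex programming finds a reward for which the expert is the unique optimal policy under the true dynamics. Below it, every algorithm fails with probability tending to one. The adaptive constant is the smallest average cost of best arm identification over an explicit family of $k$-armed problems. The underlying geometry changes between three and four actions. For $k\le3$ a policy chosen in advance can be explained by a reward, and an optimal policy can be explained by a reward negatively correlated with the true one. For $k\ge4$ neither is possible, and every consistent reward lies within angle $O(1/\sqrt{\log k})$ of the true reward, provided the latter is spread over the states.
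\end{abstract}

\section{Introduction}

Inverse Reinforcement Learning (IRL) starts from the policy of an expert in a Markov Decision Process (MDP) and seeks a reward that makes this policy optimal \cite{NR,AN}. When the dynamics are estimated from samples, a reward that is correct for the estimate may be wrong for the true MDP. Komanduru and Honorio \cite{KH19} studied this difficulty. They sorted IRL problems into three geometric regimes, and showed that an $L^1$ support vector machine is correct after $O(n^2\beta^{-2}\log(nk))$ samples, where $\beta$ is an $L^1$ margin and discount and reachability factors are suppressed. They later gave an $\Omega(n\log n)$ lower bound \cite{KH21}, and the upper bound was extended to continuous states in \cite{DBH}. Other work gives worst-case rates for estimating the whole set of consistent rewards \cite{MLR,ZWB}, rates in the number of demonstrations \cite{SK}, and identifiability conditions for entropy-regularized experts \cite{CCS}. These results do not say which regime a typical problem is in, how large its margin is, or how many samples it needs. They also leave open how much a single deterministic policy typically reveals about the reward.

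This paper answers these questions for MDPs with uniformly random transition probabilities, one of the two ensembles in the experiments of \cite{KH19}. A geometric analysis first gives the regime, the limiting margin and a bound on the ambiguity of the reward (Theorem~\ref{thm:geo}). It suggests a convex program that chooses the reward and the allocation of samples together. A repair step then makes the solution satisfy every Bellman inequality of the true MDP (Theorem~\ref{thm:upper}). Finally, a lower bound matches the number of samples used, including the leading constant (Theorem~\ref{thm:lower}). All results allow any linear reward class of dimension proportional to $n$. We know of no earlier sharp sample threshold for IRL.

The geometric part builds on the theory of random linear classifiers. For two actions our margin formula reduces to those known for the perceptron \cite{Cover,Gardner,Stojnic} and for max-margin classification \cite{MRSY,MRSS}, and the method of locating the transition follows \cite{ALMT,CS}. We use Gordon's inequality \cite{Gordon,TOH} and adapt the universality argument of Oymak and Tropp \cite{OT}. Describing the attainable projections of Gaussian data by an $L^2$ ball is an idea of Montanari and Zhou \cite{MZ}. The cost function in the adaptive constant is the characteristic time of Garivier and Kaufmann \cite{GK}.

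\section{Preliminaries}

An MDP is specified by
\begin{itemize}
\item states $S=\{1,\dots,n\}$ and actions $A=\{1,\dots,k\}$;
\item transition matrices $P_a$ with rows $P_a(i)$. For a pair $p=(i,a)$ we write $P_p=P_a(i)$, and $\mathbf P$ is the $kn\times n$ matrix of all these rows;
\item a discount factor $\gamma\in(0,1)$ and a reward $R\in\R^n$ on the states.
\end{itemize}
For a policy $\pi:S\to A$ with transition matrix $P_\pi$, put
\[
F_{ai}=(P_{\pi(i)}(i)-P_a(i))(I-\gamma P_\pi)^{-1},\qquad a\ne\pi(i).
\]
The policy is optimal for $R$ if and only if all $F_{ai}R\ge0$ \cite{NR}. We say that $R$ \emph{explains} $\pi$ if all $F_{ai}R>0$, that is, if $\pi$ is the unique optimal policy. Adding a constant to $R$ changes nothing, so rewards are taken from a deterministic subspace $\cL\subseteq\one^\perp$ of dimension $d$. Unrestricted rewards correspond to $\cL=\one^\perp$.

Throughout, \emph{the rows $P_p$ are independent and uniform on the simplex}, $k\ge2$ is fixed, $n\to\infty$ and $d/n\to\alpha\in(0,1]$. The discount factor may depend on $n$ in any way. ``Whp'' means with probability tending to one, and $o(\cdot)$ for random quantities is meant in probability. Constants $c,C$ do not depend on $n$. The Euclidean and operator norms are written $\|\cdot\|$, and $\|B\|_\cL$ is the operator norm of $B$ restricted to $\cL$. Inequalities, products and positive parts of vectors are entrywise.

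\begin{definition}[\textbf{Experts}]
The \emph{fixed expert} is $\pi\equiv1$; in this case put $r=0$. For a \emph{planted expert}, a deterministic unit vector $r=R^*\in\cL$ with $\|R^*\|_\infty=o(n^{-2/5})$ is given, and $\pi$ is whp optimal for a reward $R^\dagger\in\cL$ with $\|R^\dagger-R^*\|=o(1)$. Here $\pi$ and $R^\dagger$ may depend on $\mathbf P$ and on private randomness.
\end{definition}

The main example of a planted expert is the optimal policy for $R^*$. A \emph{learner} knows $\pi,\gamma,\cL$, draws independent next states from pairs $p$, and outputs $\hat R\in\cL$. A \emph{uniform} learner takes the same predetermined number of samples from every pair. An \emph{adaptive} learner chooses each pair after seeing the earlier samples.

\textbf{Scores.} A vector $y\in\R^{kn}$ has blocks $y_i\in\R^k$. Let $y_i^\pi$ be $y_i$ with coordinates $1$ and $\pi(i)$ exchanged, and let $(Dy)_{ia}=y_{i\pi(i)}-y_{ia}$ for $a\ne\pi(i)$. Let $\pi_y$ be the greedy policy for $y$, with ties going to the smallest action. With $\Pi_0$ the projection on $\one^\perp$, define
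\[
U=n\mathbf P-\one\one^T,\qquad M=\bigl(I-\tfrac\gamma n\Pi_0U_\pi\bigr)^{-1},
\]
where $U_\pi$ consists of the rows $(i,\pi(i))$. Centering the equation $V=R+\gamma P_\pi V$ gives $\Pi_0V=MR$ for $R\in\cL$, so
\begin{equation}\label{eq:F}
nF_{ai}R=(DUMR)_{ia}.
\end{equation}
Write $P_p=W_p/\sum_jW_{pj}$ with independent standard exponentials $W_{pj}$, and let $X_{pj}=W_{pj}-1$. Then $U=\operatorname{diag}(n/\sum_jW_{pj})X\Pi_0$. Whp all row sums of $W$ are $n+O(\sqrt{n\log n})$ and $\|X\|=O(\sqrt n)$ \cite{YBK}. Hence whp, for all policies at once,
\begin{equation}\label{eq:basic}
\|X\|,\|U\|\le C_0\sqrt n,\quad \|M-I\|\le Cn^{-1/2},\quad \|U-X\|_\cL+\|UM-X\|_\cL\le C\sqrt{\log n}.
\end{equation}

A linear form of unit variance in the entries of $X$ is log-concave, so its density is at most $1$ \cite[Lemma 5.5]{LV}. In the planted case it follows that, for fixed $\delta>0$, whp at most $C\delta n$ blocks of $Xr$ have two coordinates within $\delta$ of each other. On this event,
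\begin{equation}\label{eq:ties}
\|z-Xr\|_1\le\delta^2n\ \Longrightarrow\ \text{every greedy policy for $z$ differs from $\pi_{Xr}$ in at most $C\delta n$ states.}
\end{equation}
The same holds with a standard Gaussian matrix in place of $X$.

Call a random pair $(B,\pi)$ \emph{admissible} if $\|B-X\|_\cL=o(\sqrt n)$ and $\pi$ differs from $\pi_{Xr}$ in $o(n)$ states. For either expert $(UM,\pi)$ is admissible: the fixed expert is $\pi_0$, and a planted expert is greedy for $UMR^\dagger$. Finally, let $\tilde U,\tilde M$ be built from estimated transition probabilities. The resolvent identity gives
\begin{equation}\label{eq:est}
\|\tilde U-U\|=o(\sqrt n)\ \Longrightarrow\ \|\tilde M-M\|=o(n^{-1/2}),\quad\|U(\tilde M-M)\|=o(1),
\end{equation}
and then $(\tilde U\tilde M,\pi)$ is admissible as well.

\section{Geometric analysis of the random IRL problem}

In the terminology of \cite{KH19}, a problem is in \textbf{Regime 1} if $\pi$ is optimal for no nonzero $R\in\cL$, in \textbf{Regime 3} if some $R\in\cL$ explains $\pi$, and in \textbf{Regime 2} otherwise. Define the normalized margin
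\[
\kappa_n=n\max_{R\in\cL,\ \|R\|\le1}\ \min_{i,\ a\ne\pi(i)}F_{ai}R .
\]
Its limit is described by a single state. For $y\in\R^k$ let $\Delta(y)=y_1-\max_{a\ge2}y_a$, and let $K=\{y:\Delta(y)\ge0\}$. Let $g\sim N(0,I_k)$. For the fixed expert let $h=0$. For a planted expert let $h$ be an independent standard Gaussian vector whose largest coordinate has been exchanged with the first. Consider the following sets of random vectors $Y=Y(h,g)\in\R^k$:
\[
\cY(\rho,s)=\bigl\{Y:\ \E\|Y-\rho h-sg\|^2\le\alpha s^2\bigr\},\qquad
\cY=\bigcup_{s\ge0,\ \rho^2+s^2\le1}\cY(\rho,s).
\]
For the fixed expert we always take $\rho=0$. Informally, a reward with component $\rho$ along $R^*$ and $s$ orthogonal to it gives scores $\rho h+sg$ if it is chosen blindly. Fitting it to the MDP can move the scores by $s\sqrt\alpha$ in $L^2$. The triples $(\rho,s,Y)$ form a closed bounded convex set, so $\cY$ is convex and weakly compact. Put
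\begin{equation}\label{eq:kappa}
\kappa_*=\max_{Y\in\cY}\ \operatorname{ess\,inf}\Delta(Y),\qquad \alpha_k=\E\dist^2(g,K).
\end{equation}
Equivalently, $\kappa_*$ is the largest $\kappa$ such that $\E\dist^2(\rho h+sg-\kappa e_1,K)\le\alpha s^2$ for some $(\rho,s)$ as above.

\begin{theorem}\label{thm:geo}
The sequence $\alpha_k$ is nondecreasing, with
\[
\alpha_2=\tfrac12,\qquad\alpha_3=\tfrac56,\qquad\alpha_4=\tfrac12+\tfrac3{2\pi}\arccos\tfrac13>1 .
\]
For either expert, $\kappa_n\to\kappa_*$ in probability. Moreover:
\begin{enumerate}
\item[(a)] For the fixed expert, $\kappa_*>0$ if and only if $\alpha>\alpha_k$. The problem is whp in Regime 3 if $\alpha>\alpha_k$, and whp in Regime 1 if $\alpha<\alpha_k$.
\item[(b)] For a planted expert, $\kappa_*>0$ always. If $\alpha>\alpha_k$, then whp some unit $R\in\cL$ with $\langle R,R^*\rangle\le-c<0$ explains $\pi$.
\item[(c)] For a planted expert and $\alpha<\alpha_k$, there is $\theta<90^\circ$ such that whp every nonzero $R\in\cL$ for which $\pi$ is optimal is within angle $\theta$ of $R^*$. For $k\ge4$ one can take $\tan\theta\le C/\sqrt{\log k}$ with $C$ absolute.
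\end{enumerate}
\end{theorem}

\begin{remark}
For unrestricted rewards $\alpha=1$, so both transitions occur between $k=3$ and $k=4$.
\end{remark}

The theorem and the sample bounds rest on two lemmas which make the informal description of $\cY$ precise. A \emph{loss} is a function $\ell$ on $\R^k$ that is the maximum of $0$ and finitely many affine functions. Write $\bar\ell(y,\pi)=\frac1n\sum_i\ell(y_i^\pi)$.

Large entries of a reward do not produce Gaussian scores and must be treated separately. Split $R=R^\flat+R^\sharp$, where $R^\flat$ keeps the entries of absolute value at most $n^{-2/5}$. Let $\rho_R=\langle R^\flat,r\rangle$ and $s_R=\|R^\flat-\rho_Rr\|$. For $u\in\R^n$ let $\xi_u\in\R^k$ be distributed as a block of $Xu$, independently of $(h,g)$, and put
\[
\Gamma_\ell(\rho,s,u)=\min\bigl\{\E\ell(Y):\ Y=Y(h,g,\xi_u),\ \E\|Y-\rho h-sg-\xi_u\|^2\le\alpha s^2\bigr\}.
\]
By Jensen's inequality, extra randomness in $Y$ does not lower this minimum. Hence $\Gamma_\ell$ is Lipschitz in $(\rho,s,u)$, uniformly in $n$. Replacing $Y$ by $\E[Y\mid h,g]$ gives
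\begin{equation}\label{eq:jensen}
\Gamma_\ell(\rho,s,u)\ge\Gamma_\ell(\rho,s,0)=\min_{Y\in\cY(\rho,s)}\E\ell(Y).
\end{equation}

\begin{lemma}\label{lem:limit}
Let $(B,\pi)$ be admissible and let $\ell$ be a loss. Uniformly over $R\in\cL$ with $\|R\|\le1$,
\[
\bar\ell(BR,\pi)\ge\Gamma_\ell(\rho_R,s_R,R^\sharp)-o(1).
\]
\end{lemma}

\begin{corollary}\label{cor:flat}
There is $c_1>0$ such that whp every unit $R\in\cL$ for which the expert is optimal has $\|R^\flat\|\ge c_1$. For admissible $(B,\pi)$ and a loss $\ell$, uniformly over unit $R\in\cL$ with $\|R^\flat\|\ge c_1$,
\[
\bar\ell\bigl(BR/\|R^\flat\|,\pi\bigr)\ge\min_{Y\in\cY}\E\ell(Y)-o(1).
\]
\end{corollary}

The converse also keeps track of a sampling cost. For $y\in\R^k$ define
\begin{equation}\label{eq:T}
T(y)=\inf\Bigl\{\sum_aw_a:\ w>0,\ y_1-y_a\ge\sqrt{2/w_1+2/w_a}\ \ \forall a\ge2\Bigr\},\qquad\tau_*=\min_{Y\in\cY}\E\,T(Y).
\end{equation}
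This $T$ is the characteristic time of best arm identification with unit-variance Gaussian arms \cite{GK}. The constraints are jointly convex, so $T$ is convex. It is homogeneous of degree $-2$ and nonincreasing in each $y_1-y_a$. It is infinite when $\Delta\le0$, and otherwise $8/\Delta^2\le T\le4k/\Delta^2$. In particular it is lower semicontinuous.

Call $(\rho,s,Y)$ \emph{interior with margin} $\kappa>0$ if $s>0$, $\rho^2+s^2\le1$, $\E\|Y-\rho h-sg\|^2<\alpha s^2$ and $\Delta(Y)\ge\kappa$ almost surely.

\begin{lemma}\label{lem:attain}
Let $(B,\pi)$ be admissible, let $(\rho,s,Y)$ be interior with margin $\kappa$, and let $\tau>\E T(Y)$. Whp there is $R\in\cL$ with
\[
\|R\|\le1+o(1),\quad\|R\|_\infty=o(1),\quad\langle R,r\rangle=\rho+o(1),\quad DBR\ge\kappa,\quad\sum_iT((BR)_i^\pi)\le\tau n.
\]
If $\kappa_*>0$, there are interior triples with any margin in $(0,\kappa_*)$, and interior triples with $\E T(Y)$ arbitrarily close to $\tau_*$.
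\end{lemma}

Proofs that do not follow their statements are in the Appendix.

\section{Formulation of the learning algorithm}

Assume $\kappa_*>0$ and fix $\eps\in(0,1)$. Let $m_0=\lceil n\sqrt{\log n}\rceil$ and $\Lambda=\log n+2\log\log n$. A \emph{batch of size} $x=(x_p)$ consists of $\lceil x_pn\Lambda\rceil$ fresh samples from each pair $p$.

A batch gives a lower confidence bound on $DUv$ for any $v\in\R^n$ chosen beforehand. Let $\hat\mu_p$ and $\hat\nu_p$ be the averages of $nv_j$ and $nv_j^2$ over the next states $j$ drawn from $p$, and let $\hat\sigma_p=\sqrt{\hat\nu_p}+\|v\|_\infty\sqrt{2/x_p}$. For $p=(i,\pi(i))$ and $q=(i,a)$, put
\begin{equation}\label{eq:lcb}
\omega_{ia}=\sqrt{2\hat\sigma_p^2/x_p+2\hat\sigma_q^2/x_q}+2\|v\|_\infty/x_{\min},\qquad L_{ia}(v)=\hat\mu_p-\hat\mu_q-\omega_{ia}.
\end{equation}

\textbf{Step 1 (pilot estimate).} Draw $m_0$ samples from each pair, with counts $c_{pj}$. Set $\tilde P_{pj}=(1+c_{pj})/(n+m_0)$ and form $\tilde U,\tilde M$.

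\textbf{Step 2 (reward and allocation).} Let $(R_0,w)$ solve the convex program
\begin{equation}\label{eq:prog}
\begin{aligned}
&\underset{R\in\cL,\ w\in\mathcal W}{\text{minimize}}&&\|R\|_\infty\\
&\text{subject to}&&\|R\|\le1,\qquad(D\tilde U\tilde MR)_{ia}\ge\sqrt{2/w_{i\pi(i)}+2/w_{ia}}\quad\forall i,\ a\ne\pi(i).
\end{aligned}
\end{equation}
For the uniform learner, $\mathcal W$ is the single vector with all entries $\bar w=4(1+\eps)/\kappa_*^2$. The constraints are then those of a Euclidean support vector machine. For the adaptive learner,
\[
\mathcal W=\Bigl\{w:\ \eps\le w_p\le\bar w,\ \sum_pw_p\le(\tau_*+(k+1)\eps)n\Bigr\},
\]
with $\bar w$ a sufficiently large constant.

\textbf{Step 3 (certification).} From a batch of size $(1+\eps)^2w$ compute $L^0=L(\tilde MR_0)$. Let $\eta=\eps/\sqrt{\bar w}$, and let $b_1=(\eta-L^0)_+$ be the vector of deficits.

\textbf{Step 4 (repair).} For $t=1,\dots,t_*=\lceil\log_2n\rceil$, let $u_t\in\cL$ be the solution of least norm of $D\tilde U\tilde Mu\ge b_t$. From a batch of constant size $\eps/t^2$ compute $L^t=L(\tilde Mu_t)$, and set
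\[
b_{t+1}=(b_t-L^t-\zeta_t)_+,\qquad\zeta_t=C_1t^4\|u_t\|,
\]
with $C_1$ a sufficiently large constant. Output $\hat R=R_0+\sum_tu_t$.

The constants $\bar w$ and $C_1$ depend only on $k,\alpha,\eps$ and the type of expert. Step 4 is there because the pilot estimate controls the Bellman inequalities only on average, whereas all of them have to hold.

\section{Correctness and exact sample complexity}

Define
\[
c_{\mathrm{uniform}}=4k/\kappa_*^2,\qquad c_{\mathrm{adaptive}}=\tau_* .
\]
In the next two theorems, fix one of the two sampling models and one of the two types of expert, and let $c_*$ be the corresponding constant. Assume $\kappa_*>0$, which is automatic for planted experts.

\begin{theorem}\label{thm:upper}
Let $c>c_*$. For small enough $\eps$, the learner of Section 4 uses at most $c\,n^2\log n$ samples for large $n$. For every expert of the given type, its output whp explains $\pi$ under the true transition probabilities.
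\end{theorem}

\begin{proof}
The learner uses at most $((1+\eps)^2n^{-1}\sum_pw_p+2k\eps+o(1))\,n^2\log n$ samples, which gives the first claim.

By Lemma~\ref{lem:op} below, $\|\tilde U-U\|=o(\sqrt n)$, so $(\tilde U\tilde M,\pi)$ is admissible. Apply Lemma~\ref{lem:attain} to this pair and rescale the resulting reward by $1-o(1)$. In the uniform case use a margin strictly between $\kappa_*/\sqrt{1+\eps}$ and $\kappa_*$. In the adaptive case use $\tau=\tau_*+\eps/2$, take nearly optimal weights in \eqref{eq:T} at each state, and add $\eps$ to them. These weights are at most $5k/\kappa^2+1$, where $\kappa$ is the margin of the triple, and this is our $\bar w$. In both cases \eqref{eq:prog} is whp feasible and $\|R_0\|_\infty=o(1)$. Since $D\tilde U\tilde MR_0\ge2/\sqrt{\bar w}$, Lemma~\ref{lem:repair} shows that whp all $u_t$ exist and
\begin{equation}\label{eq:ut}
\|u_t\|\le C\|b_t\|/\sqrt n .
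\end{equation}
Let $v_0=\tilde MR_0$ and $v_t=\tilde Mu_t$. Each $v_t$ is chosen before its batch is used, so whp the conclusions of Lemma~\ref{lem:lcb} hold for all $t_*+1$ batches.

\emph{The first deficit is small.} We have $\|v_0\|\le1+o(1)$ and $\|v_0\|_\infty=o(1)$. In the notation of Lemma~\ref{lem:lcb}, $\sigma_p^2=\|v_0\|^2+(Uv_0^2)_p$, and $\|Uv_0^2\|_1\le Cn\|v_0\|_\infty=o(n)$. Therefore, up to an error vector of norm $o(\sqrt n)$,
\[
\omega_{ia}\le(1+\eps)^{-1}\sqrt{2/w_{i\pi(i)}+2/w_{ia}}.
\]
The variances of the $\hat\mu_p$ add up to $O(n/\Lambda)$, and $\|(U-\tilde U)v_0\|=o(\sqrt n)$. So the vector $(\hat\mu_p-\hat\mu_q)$ is within $o(\sqrt n)$ of $D\tilde Uv_0$. By the constraints of \eqref{eq:prog}, $L^0\ge\frac\eps{1+\eps}\cdot\frac2{\sqrt{\bar w}}\ge\eta$ up to an error of norm $o(\sqrt n)$. Thus $\|b_1\|=o(\sqrt n)$.

\emph{The deficits contract.} If $u_t=0$ then $b_t=b_{t+1}=0$. Otherwise use $b_t\le D\tilde Uv_t$, $L^t\ge DUv_t-2\omega$ and $2\omega-\zeta_t\le\omega^2/\zeta_t$ to get
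\[
b_{t+1}\le|D(\tilde U-U)v_t|+\omega^2/\zeta_t .
\]
In batch $t$ we have $\omega_{ia}\le Ct^2(\sigma_p+\sigma_q+\|v_t\|)$, so $\|\omega^2\|\le Ct^4\sqrt n\|u_t\|^2$ by Lemma~\ref{lem:lcb}. For $C_1$ large, \eqref{eq:ut} gives
\[
\|b_{t+1}\|\le(o(1)+C/C_1)\sqrt n\,\|u_t\|\le\|b_t\|/2 .
\]
It follows that $\|b_{t_*+1}\|$, $\sum_t\zeta_t$ and $\sum_t\|u_t\|$ are all $o(1)$.

\emph{Conclusion.} By construction $L^0\ge\eta-b_1$ and $L^t\ge b_t-b_{t+1}-\zeta_t$. Summing,
\[
DU\tilde M\hat R\ge\sum_{t=0}^{t_*}L^t\ge\eta-b_{t_*+1}-\sum_t\zeta_t\ge\eta-o(1)
\]
in every coordinate. By \eqref{eq:est}, replacing $\tilde M$ by $M$ changes the left side by $o(1)$ in norm. By \eqref{eq:F}, all $F_{ai}\hat R$ are positive.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $c<c_*$. There is an expert of the given type (for any given $R^*$) such that every learner using at most $c\,n^2\log n$ samples outputs a reward explaining $\pi$ with probability tending to zero. This holds even if the learner is told $R^*$.
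\end{theorem}

\begin{remark}
For the fixed expert this is an average-case bound under the uniform distribution on MDPs. For planted experts it is a local minimax bound: the hard expert is optimal for a reward within $o(1)$ of $R^*$, and the perturbation depends on $\mathbf P$. Some uncertainty about the reward is necessary, since otherwise a learner could output $R^*$. The learner of Theorem~\ref{thm:upper} does not use $R^*$ and succeeds against all such experts.
\end{remark}

\section{Concentration inequalities}

This section collects the three estimates used in the proof of Theorem~\ref{thm:upper}. Their proofs do not depend on Sections 3--5. The first has no logarithmic factor, which is why the pilot sample can be negligible.

\begin{lemma}\label{lem:op}
If $\tilde U$ is formed as in Step 1 from $m$ samples per pair, then $\E\|\tilde U-U\|\le Cn/\sqrt{n+m}$.
\end{lemma}

\begin{lemma}\label{lem:lcb}
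Fix $\mathbf P$ with $\|U\|\le C_0\sqrt n$, a policy, a vector $v$ and a batch size $x$. Let $\sigma_p^2=nP_pv^2=\|v\|^2+(Uv^2)_p$. Then $\sum_p\sigma_p^4\le Cn\|v\|^4$. With probability $1-O(\log^{-2}n)$, for all indices,
\[
\sigma_p\le\hat\sigma_p\le\sigma_p+2\|v\|_\infty\sqrt{2/x_p},\qquad DUv-2\omega\le L(v)\le DUv .
\]
\end{lemma}

The last estimate says that once the Bellman inequalities hold approximately with a positive margin, any deficits can be removed by a proportionally small change of reward.

\begin{lemma}\label{lem:repair}
For each $\kappa>0$ there is $c=c(\kappa,k,\alpha)>0$ such that whp the following holds for all policies and all $B$ with $\|B-X\|_\cL\le c\sqrt n$. Suppose that some $R\in\cL$ has $\|R\|\le2$ and $\|(\kappa-DBR)_+\|\le c\sqrt n$. Then for every $b\ge0$ there is $u\in\cL$ with $DBu\ge b$ and $\|u\|\le\|b\|/(c\sqrt n)$.
\end{lemma}

\section{Discussion}

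Theorems~\ref{thm:upper} and~\ref{thm:lower} show that a typical solvable problem needs $\Theta(n\log n)$ samples per pair. Bounds in terms of the $L^1$ margin are far from this. For unrestricted rewards $\beta\le\kappa_n/n$, because $\|R\|\le\|R\|_1$. So for fixed $\gamma$ the guarantee of \cite{KH19} calls for at least order $n^4\log n$ samples here, and even $\beta^{-2}$ samples per pair would total at least order $n^3$.

The constants can be evaluated. Take unrestricted rewards and the fixed expert. For $k=2$ we have $\kappa_*=\sqrt2\,x$, where $\E(x-Z)_+^2=1$ for a standard normal $Z$, and $T=8/\Delta^2$. Numerically $\kappa_*\approx0.67$, $c_{\mathrm{uniform}}\approx18$ and $c_{\mathrm{adaptive}}\approx12$. For $k=3$ one finds $\kappa_*\approx0.175$ and $c_{\mathrm{uniform}}\approx390$. For $k\ge4$ no reward exists whp. These decimal values are illustrations and are not used in any proof.

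The formula $c_{\mathrm{adaptive}}=\min_{Y\in\cY}\E T(Y)$ has a simple reading. Each state is a best arm identification problem that must be solved with error probability about $1/n$. The learner shapes the means of the arms through the choice of reward, and $\cY$ describes the shapes available. Only Step 3 has data-dependent sample sizes, so two rounds of sampling attain the constant of fully adaptive sampling.

\section{Concluding remarks}

For uniformly random dynamics, the regime, the margin and the sample complexity of IRL are all determined by one convex set of $k$-dimensional random vectors. These dynamics mix very quickly, which is why the discount factor plays no role; sparse dynamics and sparse true rewards are not covered. We have also not treated the critical case $\alpha=\alpha_k$, nor proved the planted lower bound for a reward drawn independently of the dynamics.

\appendix
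\section{Proofs of Lemmas and Theorems}

\subsection{Comparison tools}

Losses are Lipschitz. So if $\|y\|,\|y'\|\le C\sqrt n$ and $\pi,\pi'$ differ in $\delta n$ states, the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cont}
|\bar\ell(y,\pi)-\bar\ell(y',\pi')|\le C'\bigl(\|y-y'\|_1/n+\sqrt\delta\bigr).
\end{equation}
Similarly, any $o(n)$ states contribute $o(1)$ to $\bar\ell(y,\pi)$.

We use Gordon's inequality in the following form \cite{Gordon,TOH}. Let $G,\mathbf g,\mathbf g'$ be independent with standard Gaussian entries, let $w,\lambda$ range over compact sets, and let $\psi$ be continuous. Then
\begin{equation}\label{eq:gordon}
\Prb\Bigl[\min_w\max_\lambda\lambda^TGw+\psi(w,\lambda)<t\Bigr]\le2\,\Prb\Bigl[\min_w\max_\lambda\|w\|\lambda^T\mathbf g+\|\lambda\|w^T\mathbf g'+\psi(w,\lambda)\le t\Bigr].
\end{equation}
From now on $G$ is $kn\times n$ and independent of $X$. For $J\subseteq S$, the matrix $X^J$ has the columns of $X$ in $J$ and those of $G$ elsewhere. The next lemma adapts the argument of \cite{OT}.

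\begin{lemma}\label{lem:univ}
Let $\cT$ be a nonempty deterministic set of triples $(v,y,z)\in\R^n\times\R^{kn}\times\R^{kn}$ with $\|v\|\le1$, $|v_j|\le n^{-2/5}$ for $j\notin J$, and $\|y\|,\|z\|\le n$. Either let $\varphi(t)=t^2/(1+t^2)$, or let $\varphi(t)=t^2$ and assume $\|y\|_\infty,\|z\|_\infty\le\log n$ on $\cT$. Put
\[
\Phi(X)=\frac1n\inf_\cT\sum_pH_p,\qquad H_p=\varphi(X_pv-y_p)+\varphi(X_pr-z_p).
\]
Then $|\E\Phi(X)-\E\Phi(X^J)|\le C/\log n$, uniformly in $J$ and $\cT$.
\end{lemma}

\begin{proof}
Replace $\cT$ by an $n^{-2}$-net of size $e^{Cn\log n}$. This changes $n\Phi$ by at most $Cn^{-2}(1+\|X\|)(n+\|X\|)$, which has bounded mean. With $\mu=\log^2n$, replace the minimum by $\Psi=-\mu^{-1}\log\sum_{\text{net}}\exp(-\mu\sum_pH_p)$. This costs at most $Cn/\log n$.

Let $\langle\cdot\rangle$ be the Gibbs average on the net. Differentiate in an entry $(p,j)$ with $j\notin J$:
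\[
\Psi'''=\langle H_p'''\rangle-3\mu\bigl(\langle H_p'H_p''\rangle-\langle H_p'\rangle\langle H_p''\rangle\bigr)+\mu^2\bigl\langle(H_p'-\langle H_p'\rangle)^3\bigr\rangle .
\]
Since $|\varphi'|\le2\sqrt\varphi$ and $\varphi'',\varphi'''$ are bounded, $|\Psi'''|\le C\mu^2n^{-6/5}\langle1+H_p^{3/2}\rangle$. Let $\langle\cdot\rangle_p$ be the Gibbs average with the term $H_p$ omitted; it does not depend on row $p$. Chebyshev's association inequality gives
\[
\langle H_p^{3/2}\rangle=\langle H_p^{3/2}e^{-\mu H_p}\rangle_p\big/\langle e^{-\mu H_p}\rangle_p\le\langle H_p^{3/2}\rangle_p .
\]
Now exchange the entries outside $J$ for Gaussian ones, one at a time. If the current entry has value $x$ and $X_p^0$ is the rest of its row, then $H_p^{1/2}\le C(|X_p^0v|+|X_p^0r|+|x|+\log n)$. The two linear forms have bounded third moments. The two laws of $x$ share their first two moments and have finite sixth moments. By Taylor's formula at $x=0$, each exchange therefore changes $\E\Psi$ by at most $C\mu^2n^{-6/5}\log^3n$. The total is $O(n^{4/5}\log^7n)$.
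\end{proof}

\subsection{Proof of Lemma \ref{lem:limit}}

\begin{proof}
By \eqref{eq:cont} we may take $B=X$ and $\pi=\pi_{Xr}$. Fix $\eps>0$. The support of $R^\sharp$ has at most $n^{4/5}$ elements. Consider all pairs $(J,u)$ with $|J|\le n^{4/5}$ and $u$ in a $1/n$-net of the unit ball of $\R^J$. There are $e^{o(n)}$ of them.

For each pair, let $\cT$ consist of the triples $(v,y,z)$ such that $v\in\cL$, $\|v\|\le1$, $v^\sharp$ has support $J$, $\|v^\sharp-u\|\le1/n$, $\|y\|,\|z\|\le C_0\sqrt n$, and
\[
\bar\ell(y,\pi_z)\le\Gamma_\ell(\rho_v,s_v,v^\sharp)-\eps .
\]
For the fixed expert also require $z=0$. Discard the pairs with $\cT$ empty, and use the bounded $\varphi$ in Lemma~\ref{lem:univ}. On the event \eqref{eq:basic}, a violation of the lemma by $\eps$ forces $\Phi(X)=0$ for some pair. One row changes $\Phi$ by at most $2/n$, so McDiarmid's inequality gives $\Prb[\Phi(X)=0]\le\exp(-n(\E\Phi(X))^2/2k)$. By Lemma~\ref{lem:univ} and a union bound, it suffices to find $\delta>0$ such that $\Phi(X^J)\ge\delta$ whp, uniformly in $(J,u)$.

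Suppose $\Phi(X^J)<\delta$ and $\|X\|,\|G\|\le C\sqrt n$. For any vector $e$ we have $\|e\|_1^2\le\sum_p\varphi(e_p)\sum_p(1+e_p^2)$. So some triple in $\cT$ has $\|y-X^Jv\|_1+\|z-X^Jr\|_1\le C\sqrt\delta\,n$.

Put $\mathbf h=Gr$, $\boldsymbol\xi=Xu$ and $\cL_u=(\cL+\R u)\cap r^\perp$. The part of $r$ on $J$ has norm $o(1)$, so $\|X^Jr-\mathbf h\|=o(\sqrt n)$. Also
\[
X^Jv=\rho_v\mathbf h+Xv^\sharp+G(v^\flat-\rho_vr),
\]
and $v^\flat-\rho_vr$ is within $1/n$ of $\cL_u$. Choose $\delta$ small, and a fine finite grid in the half disc, both depending only on $\eps,\ell,k$. By \eqref{eq:ties}, \eqref{eq:cont} and the Lipschitz property of $\Gamma_\ell$, outside an event of probability $o(1)$ there is then a grid point $(\rho,s)$ with
\begin{equation}\label{eq:bad}
\min_{w\in\cL_u,\ \|w\|=s}\bar\ell(\rho\mathbf h+\boldsymbol\xi+Gw,\pi_{\mathbf h})<\Gamma_\ell(\rho,s,u)-\eps/2 .
\end{equation}
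It remains to show that \eqref{eq:bad} has probability $o(1)$.

The restriction of $G$ to $\cL_u$, the vector $\mathbf h$ and the vector $\boldsymbol\xi$ are independent. After exchanging coordinates within blocks, we may assume that the policy is constant $1$ and that the blocks of $\mathbf h$ are independent copies of $h$. Write $\ell(y)=\max_\lambda(\lambda^Ty-\ell^*(\lambda))$, where $\ell^*$ is convex and continuous on a polytope. Let $Z=\rho h+sg+\xi_u$. The minimax theorem on weakly compact convex sets gives
\[
\Gamma_\ell(\rho,s,u)=\sup_{\lambda(\cdot)}\Bigl\{\E[\lambda^TZ-\ell^*(\lambda)]-s\sqrt{\alpha\,\E\|\lambda\|^2}\Bigr\},
\]
where $\lambda=\lambda(h,g,\xi_u)$ takes values in the polytope. Fix a function that is within $\eps/4$ of the supremum.

Apply \eqref{eq:gordon} to $n$ times the left side of \eqref{eq:bad}, conditionally on $\mathbf h,\boldsymbol\xi$. Choosing $\lambda_i=\lambda(\mathbf h_i,\mathbf g_i,\boldsymbol\xi_i)$ shows that the comparison problem has value at least
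\[
\sum_i\bigl[\lambda_i^T(\rho\mathbf h_i+s\mathbf g_i+\boldsymbol\xi_i)-\ell^*(\lambda_i)\bigr]-s\|\mathbf g'\|\Bigl(\sum_i\|\lambda_i\|^2\Bigr)^{1/2}.
\]
Here $\mathbf g'$ is standard Gaussian in $\cL_u$, so $\|\mathbf g'\|^2/n\to\alpha$. The summands are independent and identically distributed, with variance bounded uniformly in $u$. By Chebyshev's inequality, whp the display exceeds $n(\Gamma_\ell(\rho,s,u)-\eps/2)$, as required.
\end{proof}

\subsection{Proof of Corollary \ref{cor:flat}}

\begin{proof}
Let $\ell_0=(-\Delta)_+$. Let $a'$ be the index of the second largest coordinate of $h$, with $a'=2$ if $h=0$. For $u\ne0$, the variable $\xi_{u,a'}-\xi_{u,1}$ is symmetric with density at most $1/\|u\|$. So it exceeds $\|u\|/4$ with probability at least $1/4$. Use $\ell_0(Y)\ge(Y_{a'}-Y_1)_+$. Replacing $Y$ by $\rho h+sg+\xi_u$ costs at most $s\sqrt{2\alpha}$, and $g$ can then be removed by Jensen's inequality. This gives
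\[
\Gamma_{\ell_0}(\rho,s,u)\ge\|u\|/16-|\rho|\,\E\Delta(h)-2s .
\]
If the expert is optimal for a unit $R$, then $\bar\ell_0(UMR,\pi)=0$. By Lemma~\ref{lem:limit}, uniformly over such $R$,
\begin{equation}\label{eq:sharp}
\|R^\sharp\|\le16\bigl(|\rho_R|\,\E\Delta(h)+2s_R\bigr)+o(1).
\end{equation}
Since $\rho_R^2+s_R^2=\|R^\flat\|^2=1-\|R^\sharp\|^2$, the first claim follows.

For the second, apply Lemma~\ref{lem:limit} and \eqref{eq:jensen} to the losses $\ell(\cdot/f)$, with $f$ in a finite grid in $[c_1,1]$. If $f\ge\|R^\flat\|$, then $\cY(\rho_R,s_R)/f\subseteq\cY$. Round $\|R^\flat\|$ up to the grid, use \eqref{eq:cont}, and let the mesh tend to zero.
\end{proof}

\subsection{Proof of Lemma \ref{lem:attain}}

\begin{proof}
Replacing $Y$ by $\kappa e_1$ where $\|Y\|$ is very large preserves the hypotheses. So assume $\|Y\|_\infty\le C_2$. For $z\in\R^{kn}$ define the nonempty compact convex set
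\[
\mathcal K(z)=\Bigl\{y:\ \|y\|_\infty\le C_2,\ \ \Delta(y_i^{\pi_z})\ge\kappa\ \forall i,\ \ \sum_iT(y_i^{\pi_z})\le\tau n\Bigr\}.
\]

\emph{Gaussian entries.} Let $\mathbf h=Gr$ and $\cL'=\cL\cap r^\perp$. We claim that whp some $w\in\cL'$ with $\|w\|\le s$ has $\rho\mathbf h+Gw\in\mathcal K(\mathbf h)$. If there is none, separation gives
\[
\min_{\|\lambda\|=1}\ \max_{w\in\cL',\,\|w\|=s}\ \lambda^TGw+\max_{y\in\mathcal K(\mathbf h)}\lambda^T(\rho\mathbf h-y)<0 .
\]
Condition on $\mathbf h$ and apply \eqref{eq:gordon} with the roles of $w$ and $\lambda$ reversed. The comparison problem has value at least $s\|\mathbf g'\|-\dist(\rho\mathbf h+s\mathbf g,\mathcal K(\mathbf h))$. After exchanging coordinates within blocks, the vector with blocks $Y(\mathbf h_i,\mathbf g_i)$ lies in $\mathcal K(\mathbf h)$ whp. The triple is interior, so by the law of large numbers this value is whp positive. This proves the claim.

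The solution $w$ of least norm is unique, so its law is invariant under rotations of $\cL'$. Concentration on the sphere gives $\|w\|_\infty\le C\sqrt{\log n/n}$ whp.

\emph{Transfer to $X$.} Apply Lemma~\ref{lem:univ} with $J=\emptyset$, $\varphi(t)=t^2$ and
\[
\cT=\{(v,y,z):v\in\cL,\ \|v\|\le1,\ \langle v,r\rangle=\rho,\ \|v\|_\infty\le n^{-2/5},\ \|z\|_\infty\le\log n,\ y\in\mathcal K(z)\},
\]
again with $z=0$ for the fixed expert. Taking $v=\rho r+w$ shows that $\Phi(G)=0$ whp. Taking $v=\rho r$ and $z=0$ shows that $\Phi(G)\le C(1+\|Gr\|^2/n)$, which is bounded in $L^2$. Hence $\E\Phi(G)\to0$, and so $\Phi(X)=o(1)$.

We obtain $(v,y,z)\in\cT$ with $\|Xv-y\|+\|Xr-z\|=o(\sqrt n)$. By \eqref{eq:ties} and admissibility, $\pi_z$ and $\pi$ differ in $o(n)$ states. Permute the coordinates of $y$ at those states to get $y'$ with $(y'_i)^\pi=y_i^{\pi_z}$. As $y$ is bounded, $\|Bv-y'\|=o(\sqrt n)$. Lemma~\ref{lem:repair} with $b=(Dy'-DBv)_+$ gives $u\in\cL$ with $\|u\|=o(1)$ and $DB(v+u)\ge Dy'$. By the monotonicity of $T$, the reward $R=v+u$ has all the stated properties.

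\emph{Interior triples.} Let $(\rho,s)$ attain $\kappa_*>0$. Then $s>0$, because $\operatorname{ess\,inf}\Delta(\rho h)\le0$. Since $e_1$ is interior to $K$ and $g$ has full support, $\E\dist^2(\rho h+sg-\kappa e_1,K)$ is strictly increasing in $\kappa$. So for $0<\kappa<\kappa_*$, projecting $\rho h+sg$ on $K+\kappa e_1$ gives an interior triple. Mix such a triple, with a small weight, into a triple attaining $\tau_*$. The mixture is interior with positive margin because $\Delta$ is concave, and its cost is close to $\tau_*$ because $T$ is convex.
\end{proof}

\subsection{Proof of Theorem \ref{thm:geo}}

\begin{proof}
\emph{The values $\alpha_k$.} Dropping a coordinate other than the first cannot increase the distance to $K$, which gives monotonicity. The polar cone $K^\circ$ is generated by the vectors $e_a-e_1$, which meet pairwise at $60^\circ$. Let $\chi_j$ be the probability that the projection of $g$ on $K^\circ$ lies in the relative interior of a $j$-dimensional face. By \cite{ALMT}, $\alpha_k=\sum_jj\chi_j$, and the $\chi_j$ with $j$ odd sum to $1/2$.

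For $k=2$ this gives $1/2$. For $k=3$ we have $\chi_2=1/6$, which gives $5/6$. For $k=4$ we have $\chi_2=3\cdot\frac16\cdot\frac12=\frac14$, and $\chi_3=(3\arccos\frac13-\pi)/4\pi$ is the normalized solid angle at a vertex of a regular tetrahedron. So $\alpha_4=1+2\chi_3$, as stated.

\emph{The margin.} Let $\kappa>\kappa_*$ and $\ell=(\kappa-\Delta)_+$. Then $\min_\cY\E\ell>0$ by weak compactness. Lemma~\ref{lem:limit} and \eqref{eq:jensen} give $\kappa_n<\kappa$ whp. The matching lower bound is trivial if $\kappa_*=0$, and follows from Lemma~\ref{lem:attain} otherwise.

\emph{Existence.} Let $\phi(t)=\E\dist^2(th+g,K)$. This function is continuous, it is nonincreasing because $h\in K$, and $\phi(0)=\alpha_k$. By the strict monotonicity in $\kappa$ noted in the previous proof, $\kappa_*>0$ if and only if $\phi(t)<\alpha$ for some $t$. Each such $t$ gives an interior triple with $\rho/s=t$. For the fixed expert $\phi\equiv\alpha_k$. For a planted expert $h$ is almost surely interior to $K$, so $\phi(t)\to0$ as $t\to\infty$ by dominated convergence. If moreover $\alpha>\alpha_k$, some $t<0$ works. With Lemma~\ref{lem:attain}, this proves (b) and all of (a) except Regime 1.

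\emph{Non-existence.} Let $\alpha<\alpha_k$, and let the expert be optimal for a unit $R\in\cL$. Apply Lemma~\ref{lem:limit} and \eqref{eq:jensen} with $\ell_0=(-\Delta)_+$. By continuity, uniformly in such $R$, the point $(\rho_R,s_R)$ is within $o(1)$ of the zero set of $\Gamma_{\ell_0}(\cdot,\cdot,0)$, which is
\[
\{(\rho,s):\ \E\dist^2(\rho h+sg,K)\le\alpha s^2\}.
\]
For the fixed expert this forces $\|R^\flat\|=s_R=o(1)$, contradicting Corollary~\ref{cor:flat}. This completes (a).

For a planted expert, the set is contained in $\{\rho\ge t_0s\}$, where $t_0=\min\{t:\phi(t)\le\alpha\}>0$. With \eqref{eq:sharp},
\[
\|R-\rho_RR^*\|\le s_R+\|R^\sharp\|\le\rho_R\bigl(33/t_0+16\,\E\Delta(h)\bigr)+o(1).
\]
Since $\|R\|=1$, the number $\rho_R=\langle R,R^*\rangle+o(1)$ is bounded away from zero. So any $\tan\theta>33/t_0+16\,\E\Delta(h)$ will do.

For the dependence on $k$, we use the standard Gaussian extreme value estimates $\mu_k:=\E h_1\ge c\sqrt{\log k}$ and $\E\Delta(h)\le C/\sqrt{\log k}$. As $\sqrt2\dist(y,K)\ge\max_ay_a-y_1$,
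\[
\sqrt2\ge\sqrt{2\phi(t_0)}\ge\Bigl(\sqrt{1+t_0^2}-t_0\Bigr)\mu_k\ge\frac{\mu_k}{2t_0+1}.
\]
Thus $t_0\ge c\sqrt{\log k}$ for large $k$. For each of the remaining $k\ge4$, $t_0$ is at least its value at $\alpha=1$, which is positive because $\alpha_k>1$. This proves (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

\begin{proof}
\emph{The expert.} Draw $m_0$ auxiliary samples from each pair, form $\tilde U$ as in Step 1, and let $\pi=\pi_{\tilde Ur}$. If $r=0$ this is the fixed expert. In the planted case, $(UM,\pi)$ is admissible by Lemma~\ref{lem:op} and \eqref{eq:ties}. Lemma~\ref{lem:attain} then supplies the hypothesis of Lemma~\ref{lem:repair}. Since $D\tilde Ur\ge0$, the vector $b=(-DUMr)_+$ has norm $o(\sqrt n)$. So $\pi$ is whp optimal for some $R^*+u$ with $\|u\|=o(1)$, and it is a planted expert.

\emph{The posterior.} Let $\mathcal F$ be generated by the auxiliary samples and by the learner's samples and randomness. Let $m_p$ be the number of samples the learner takes from $p$. Whatever the sampling rule, given $\mathcal F$ the rows $P_p$ are independent and Dirichlet. Write their parameters as $N_p\bar P_p$, where $N_p=n+m_0+m_p$ and $\bar P_p$ is the posterior mean.

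Form $\bar U,\bar M$ from $\bar P$. As $\bar U-\tilde U=\E[U-\tilde U\mid\mathcal F]$, Lemma~\ref{lem:op} gives $\|\bar U-U\|=o(\sqrt n)$. So \eqref{eq:est} applies to $\bar U,\bar M$.

Normalize the output to $\|\hat R\|=1$, and define the $\mathcal F$-measurable quantities
\[
v=\bar M\hat R,\qquad v'=\hat R^\flat,\qquad f=\|v'\|,\qquad y=\bar Uv,\qquad w_p=\eps+\frac{m_p}{n\log n}.
\]
Here $\eps\in(0,1)$ is small and fixed. For large $n$ we have $m_0\le N_p\le w_pn\log n$. By Corollary~\ref{cor:flat} we may restrict to the $\mathcal F$-measurable event on which $f\ge c_1$ and $\|\bar U\|\le2C_0\sqrt n$.

For any vector $x$ we have $n\bar P_px=\one^Tx+(\bar Ux)_p$. The vectors $v'v'$ and $v'v$ have norm $O(n^{-2/5})$, and their entries sum to $f^2+O(n^{-1/2})$. The vectors $v$ and $v^2$ have norm $O(1)$. By Markov's inequality, all but $o(n)$ states are \emph{typical}, meaning that each of their pairs satisfies
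\begin{equation}\label{eq:typ}
|y_p|,\ n\bar P_pv^2\le(\log n)^{1/4},\qquad|n\bar P_p(v'v')-f^2|,\ |n\bar P_p(v'v)-f^2|\le n^{-1/10}.
\end{equation}

\emph{One state.} Fix $\delta>0$. Call a typical state $i$ \emph{exposed} if, for $p=(i,\pi(i))$ and some other pair $q=(i,a)$,
\begin{equation}\label{eq:exposed}
y_p-y_q\le(1-\eps)f\sqrt{2\Sigma}-2\delta,\qquad\Sigma=1/w_p+1/w_q .
\end{equation}
We claim that then, for large $n$,
\begin{equation}\label{eq:claim}
\Prb\bigl[(DUv)_{ia}\le-\delta\mid\mathcal F\bigr]\ge n^{-1+\eps}.
\end{equation}
Write $P_p=Z_p/\sum_jZ_{pj}$, where the $Z_{pj}$ are independent Gamma variables of shape $N_p\bar P_{pj}$ and scale $1$, and do the same for $q$. Let $\Prb'$ be the law under which the scales are $1+\theta_pv'_j$ and $1+\theta_qv'_j$, where
\[
\theta_p=-t/w_p,\qquad\theta_q=t/w_q,\qquad t=(1-\eps)f^{-1}\sqrt{2/\Sigma}.
\]
Both $|\theta_p|$ and $|\theta_q|$ are at most $c_1^{-1}\sqrt{2/\eps}$, so all scales are $1+O(n^{-2/5})$. The relative entropy of scale $1+x$ with respect to scale $1$ is the shape times $x-\log(1+x)$. By \eqref{eq:typ}, the relative entropy of $\Prb'$ with respect to the posterior is at most
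\[
(1+o(1))\tfrac12t^2f^2\Sigma\log n=\bigl((1-\eps)^2+o(1)\bigr)\log n .
\]
Under $\Prb'$, the variable $nZ_pv/N_p$ has mean $y_p+\theta_pf^2+o(1)$. Its variance is at most $2n(\log n)^{1/4}/m_0=o(1)$. Also $\sum_jZ_{pj}/N_p=1+O(n^{-2/5})$ in $L^2$. The same holds for $q$. Hence, in $\Prb'$-probability,
\[
(DUv)_{ia}=y_p-y_q-tf^2\Sigma+o(1)\le-2\delta+o(1).
\]
For any event $E$ and laws $\Prb,\Prb'$ one has $\log(1/\Prb(E))\le(\mathrm{KL}(\Prb'\|\Prb)+\log2)/\Prb'(E)$. This proves \eqref{eq:claim}, with all estimates uniform over exposed states.

\emph{All states.} Given $\mathcal F$, the events in \eqref{eq:claim} for different states are independent. If at least $n^{1-\eps/2}$ states are exposed, one of these events occurs with conditional probability at least $1-\exp(-n^{\eps/2})$. By \eqref{eq:est}, $\|DUv-DUM\hat R\|=o(1)$, so the learner then fails whp. Therefore, outside an event of probability $o(1)$, success implies that all but $o(n)$ states satisfy
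\begin{equation}\label{eq:most}
(y_{i\pi(i)}-y_{ia}+2\delta)/f\ge(1-\eps)\sqrt{2/w_{i\pi(i)}+2/w_{ia}}\qquad\forall a\ne\pi(i).
\end{equation}
On the other hand, Corollary~\ref{cor:flat} with $B=\bar U\bar M$ gives, for every loss $\ell$,
\begin{equation}\label{eq:contra}
\bar\ell(y/f,\pi)\ge\min_\cY\E\ell-o(1).
\end{equation}

\emph{Uniform sampling.} Here $w_p\le\eps+c/k$ and $c/k<4/\kappa_*^2$. For small $\eps$ we have $\kappa:=2(1-\eps)/\sqrt{\eps+c/k}>\kappa_*$. With $\ell=(\kappa-\Delta)_+$, \eqref{eq:most} gives $\bar\ell(y/f,\pi)\le2\delta/c_1+o(1)$. Since $\min_\cY\E\ell>0$, this contradicts \eqref{eq:contra} for small $\delta$.

\emph{Adaptive sampling.} The function $T$ is convex, nonnegative and lower semicontinuous, so it is an increasing limit of losses. By monotone convergence and weak compactness of $\cY$, some loss $\ell\le T$ has $\min_\cY\E\ell\ge\tau_*-\eps$. By \eqref{eq:most},
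\[
T\bigl((y_i^\pi+2\delta e_1)/f\bigr)\le(1-\eps)^{-2}\sum_aw_{ia}
\]
at all but $o(n)$ states, and $\sum_pw_p\le(c+k\eps)n$. So \eqref{eq:contra} gives
\[
\tau_*-\eps\le(1-\eps)^{-2}(c+k\eps)+C_\ell\,\delta+o(1).
\]
As $c<\tau_*$, this is false if first $\eps$ and then $\delta$ are chosen small. In both models, success therefore has probability $o(1)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:op}}

\begin{proof}
Let $N=n+m$ and $a_{pj}=1+c_{pj}$. Given the counts, write $P_p=Z_p/\sum_jZ_{pj}$ with independent Gamma variables $Z_{pj}$ of shape $a_{pj}$. The sum $\sum_jZ_{pj}$ is independent of $P_p$ and has mean $N$. Hence $N(\mathbf P-\tilde{\mathbf P})$ is the conditional expectation of $Z-a$ given $\mathbf P$ and the counts. By Jensen's inequality it suffices to prove $\E\|Z-a\|\le C\sqrt N$.

Lata{\l}a's theorem \cite{Latala} states that a matrix $H$ with independent centered entries satisfies
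\[
\E\|H\|\le C\Bigl[\max_p\Bigl(\sum_j\E H_{pj}^2\Bigr)^{1/2}+\max_j\Bigl(\sum_p\E H_{pj}^2\Bigr)^{1/2}+\Bigl(\sum_{p,j}\E H_{pj}^4\Bigr)^{1/4}\Bigr].
\]
Apply it given the counts. The entries of $Z-a$ have variance $a_{pj}$ and fourth moment at most $9a_{pj}^2$. Each row of $a$ sums to $N$. Unconditionally, the rows of $a$ are independent, $\E a_{pj}=N/n$, and $\E a_{pj}^2\le CN^2/n^2$ because $\E P_{pj}^2\le2/n^2$. So $\E\sum_{p,j}a_{pj}^2\le CN^2$. Each column sum has mean $kN$ and variance at most $CN^2/n$, so the largest column sum has mean at most $CN$. All three terms thus have mean $O(\sqrt N)$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:lcb}}

\begin{proof}
The first claim follows from $\|Uv^2\|\le C_0\sqrt n\|v\|^2$.

The variable $nv_j^2$ with $j\sim P_p$ has mean $\sigma_p^2$ and lies in $[0,n\|v\|_\infty^2]$. Let $e=\|v\|_\infty\sqrt{2/x_p}$. By the multiplicative Chernoff bounds, with probability at least $1-2e^{-\Lambda}$ (where the last $e$ is Euler's number),
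\[
\sigma_p^2-\sigma_pe\le\hat\nu_p\le\sigma_p^2+\sigma_pe+e^2/3 .
\]
This gives $|\sqrt{\hat\nu_p}-\sigma_p|\le e$, and hence the bounds on $\hat\sigma_p$.

The difference $\hat\mu_p-\hat\mu_q-(DUv)_{ia}$ is a sum of independent centered terms. Each is at most $2\|v\|_\infty/(x_{\min}\Lambda)$ in absolute value, and their total variance is at most $(\sigma_p^2/x_p+\sigma_q^2/x_q)/\Lambda$. By Bernstein's inequality, with probability at least $1-2\exp(-\Lambda)$ the difference is at most
\[
\sqrt{2\sigma_p^2/x_p+2\sigma_q^2/x_q}+2\|v\|_\infty/x_{\min}
\]
in absolute value. On the previous events this is at most $\omega_{ia}$. There are $O(n)$ events in all, and $n\exp(-\Lambda)=\log^{-2}n$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:repair}}

\begin{proof}
We split vectors into compressible and incompressible ones, as in \cite{RV08}. Let $\Pi$ be the projection on $\cL$. We first find $c_0>0$ such that whp
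\begin{equation}\label{eq:rip}
\|\Pi X^Tx\|\ge c_0\sqrt n\|x\|\quad\text{whenever}\quad\|x\|_1\le c_0\sqrt n\|x\|.
\end{equation}
For a fixed unit $x$, the coordinates of $X^Tx$ are independent with densities at most $1$. By \cite[Theorem 1.1]{RV15}, the projection of such a vector on a $d$-dimensional subspace has density at most $C^d$. A ball of radius $t\sqrt d$ in $\R^d$ has volume at most $(Ct)^d$. So $\Prb[\|\Pi X^Tx\|\le4c_2\sqrt n]\le\exp(-d)$ for a small $c_2>0$.

For small $\delta>0$, the unit vectors with at most $\delta n$ nonzero entries have a $(c_2/C_0)$-net of size at most $\exp(d/2)$. Thus whp $\|\Pi X^Tx\|\ge3c_2\sqrt n$ for all such vectors. If a unit $x$ has $\|x\|_1\le c_0\sqrt n$, then deleting all but its $\lfloor\delta n\rfloor$ largest entries moves it by at most $2c_0/\sqrt\delta$. This gives \eqref{eq:rip} for small $c_0$.

Let $c=c_0\min(1,\kappa)/6$ and $H=DB\Pi$. We claim that
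\[
\|H^T\lambda\|\ge c\sqrt n\|\lambda\|\qquad\text{for all }\lambda\ge0 .
\]
The vector $x=D^T\lambda$ has $\|x\|\ge\|\lambda\|$ and $\|x\|_1=2\|\lambda\|_1$. If $\|\lambda\|_1\le c_0\sqrt n\|\lambda\|/2$, then \eqref{eq:rip} gives $\|H^T\lambda\|\ge(c_0-c)\sqrt n\|x\|$, which suffices. Otherwise
\[
2\|H^T\lambda\|\ge\lambda^THR\ge\kappa\|\lambda\|_1-c\sqrt n\|\lambda\|\ge2c\sqrt n\|\lambda\| .
\]
This proves the claim.

Let $t=\|b\|/(c\sqrt n)$. Suppose that the compact convex set $\{Hu:u\in\cL,\ \|u\|\le t\}$ contains no vector $\ge b$. Separation then gives $\lambda\ge0$ with $t\|H^T\lambda\|<\lambda^Tb\le\|\lambda\|\|b\|$, contradicting the claim.
\end{proof}

\end{document}
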